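\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\title{Beyond Discrete Ranks: Exactly Calibrated Multivariate Predictive
Distributions with the Optimal Rate in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ndiaye (2025) used optimal transport to calibrate vector-valued scores in
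finite samples. His theorem involves two objects: a cyclically monotone map,
which follows a discrete law at the future observation, and a random draw,
which follows the continuous reference law but is not monotone. Neither
determines how the predictive distribution spreads its mass inside the
transport cells. We construct a single randomized, cyclically monotone map
that follows the continuous reference law exactly under every exchangeable
distribution, ties included. Its inverse defines a predictive distribution.
For i.i.d.\ data with an arbitrary density on $\R^d$, this distribution
converges to the truth in total variation. Equivalently, coverage
conditional on the fitted map converges to its nominal value uniformly over
all Borel reference sets. The expected error is $O(n^{-1/(d+2)})$ for
compactly supported densities of bounded variation. We prove a matching lower
bound at \emph{every} density, however smooth, for every exactly calibrated
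cyclically monotone rule, even one designed for that density. In regression,
we obtain exactly calibrated predictive distributions that are consistent
for all conditional densities.
\end{abstract}

\section{Introduction}

If a forecast passes every marginal calibration test, should we believe the
probabilities it reports? Not necessarily: a transform that ignores the
outcome and returns a uniform random number passes them all. A decision
maker who averages a loss over a predictive distribution also needs that
distribution to be close to the true one. We study how far the two
requirements can be met together when the outcome is a vector.

We observe scores $Z_1,\dots,Z_n\in\R^d$, for instance the residuals of a
fitted model, and wish to predict $Z_{n+1}$. On the line, a conformal
predictive distribution is a randomized nondecreasing function whose value
at $Z_{n+1}$ is uniform \citep{vovk2017}. In $\R^d$, the counterpart of a
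distribution function is the gradient of a convex function that sends the
law of the data to a reference law $\nu$ on the unit ball
\citep{chernozhukov2017,hallin2021}.

\paragraph{Calibration by Augmented Transport}
\citet{ndiaye2025} splits the ball into $n+1$ cells of equal $\nu$-mass and
optimally matches $Z_1,\dots,Z_n,z$ to their barycenters. The barycenter
received by the candidate $z$ is a cyclically monotone function of $z$. His
Finite-Sample Calibration theorem assumes exchangeable scores, no ties and
an almost surely unique assignment. It concludes that the cell received by
$Z_{n+1}$ is uniform, so that a draw from $\nu$ restricted to this cell has
law $\nu$. A predictive distribution is then formed by giving mass $1/(n+1)$
to each source cell, in a way that the theorem leaves free.
\begin{center}
\emph{Can one transport map be exactly calibrated under exchangeability\\
and also learn the probability of every event? If so, how fast?}
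\end{center}

\subsection{Where Smoothing and Compensation Enter}

Transport a kernel density estimate to $\nu$, and shift the argument of the
map by one draw from the kernel. A shift preserves cyclic monotonicity.
Moreover, a randomly chosen calibration point plus the shift follows the
density estimate, so the map is calibrated on the points used to fit it. At
a new point it has a small bias, which can be estimated without bias from
held-out points. We cancel it by returning, with small probability, a second
map aimed at the reference mass that the first one misses. After two such
rounds, augmented transport supplies the remainder exactly.

A shift of length $h$ costs about $h$ in total variation. The bias is of
order $(nh^d)^{-1/2}$, the relative fluctuation of the number of
observations in a ball of radius $h$. These balance at $h=n^{-1/(d+2)}$, and
we show that no other construction does better.

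\subsection{Contributions Overview}

\begin{itemize}
\item \emph{A Stronger Calibration Theorem.}
Theorem~\ref{thm:main} gives one cyclically monotone map with
$T(Z_{n+1})\sim\nu$ under exchangeability alone. Its predictive distribution
is consistent in total variation for every density, with an explicit
finite-sample bound. The same bound controls conditional coverage uniformly
over all reference sets.

\item \emph{The Optimal Rate.}
Theorem~\ref{thm:lower} shows that exact calibration forces an expected
error of order at least $n^{-1/(d+2)}$ at each fixed density. The two bounds
match, without logarithmic factors, at every compactly supported density of
bounded variation.

\item \emph{Consistent Prediction with Covariates.}
Corollary~\ref{cor:regression} gives a transform that is cyclically monotone
in the outcome and exactly calibrated, and whose predictive distribution
converges to the conditional law whenever that law has a density.
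\end{itemize}
These results are statistical. We do not provide a counterpart of the
$O(n^3)$ algorithm of \citet{ndiaye2025}, and our constants are not
optimized.

\subsection{Related Work}

\paragraph{Conformal prediction with optimal transport.}
The closest work is \citet{ndiaye2025}, whose construction is the last step
of ours. \citet{thurin2025} and \citet{klein2025} calibrate the norm of a
transport map fitted on separate data. \citet{zhang2026} use augmented
transport with i.i.d.\ targets, learn the ground metric, and prove that the
region at a given level approaches its population version. These results
concern labels or regions, and do not give convergence of a predictive law
in total variation.

\paragraph{Predictive distributions and densities.}
For scalar outcomes, \citet{vovk2019} constructs conformal predictive
distributions that are universally consistent in the weak topology, and asks
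for the best rate of convergence. \citet{tudor2026} study how to extract
densities from conformal predictive distributions. For vector outcomes,
\citet{dheur2025} recalibrate a normalizing flow and obtain a density with
finite-sample bounds for one scalar statistic, the latent norm.
\citet{harris2026} builds a predictive measure compatible with a nested
family of conformal sets. Here the entire vector $T(Z_{n+1})$ is calibrated
exactly.

\paragraph{Stability of transport maps.}
Our lower bound uses a stability estimate. It starts from the duality-gap
argument of Ambrosio reported by \citet{gigli2011}. Without regularity of
the maps, known estimates such as those of \citet{delalande2023} are of
H\"older type. We need a displacement proportional to the total variation
error, although only on part of the space. We obtain it with truncated test
functions, an idea taken from elliptic equations with measure data
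\citep{boccardo1989}.

\paragraph{Classical tools.}
The upper bound uses the symmetrization of \citet{vapnik1971}, symmetric
unbiased estimation \citep{halmos1946}, and the usual $L^1$ analysis of
kernel estimates \citep{devroye1985}. Sampling from a residual measure is
familiar from maximal couplings.

\section{From Transport Maps to Predictive Distributions}

We write $|\cdot|$ for the Euclidean norm, $\BB(z,r)$ for a closed ball,
$\BB_r=\BB(0,r)$, $\U=\BB_1$, and $\lambda$ for Lebesgue measure. The
reference $\nu$ is spherical-uniform: its radius is uniform on $[0,1]$ and
independent of its uniform direction. If $\upsilon$ is normalized Lebesgue
measure on $\U$, then $d\nu/d\upsilon=|u|^{1-d}/d$. In particular,
\begin{equation}\label{eq:nu}
\nu\ll\lambda,\qquad \upsilon\le d\cdot\nu,\qquad \nu(\BB_r)=r
\quad(0\le r\le1).
\end{equation}
Total variation is $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and we identify a density
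with its law. Constants $C_d$ depend only on $d$ and may change from line to
line.

\subsection{One Map, Two Errors}

\begin{definition}[Exact predictive rule]
A \emph{predictive rule} takes $Z_1,\dots,Z_n$ and an independent random
seed. It returns a convex function $\Phi:\R^d\to\R$ and a map
$T:\R^d\to\U$ with $T(z)\in\partial\Phi(z)$ for all $z$, both jointly
measurable in the data, the seed and $z$. The rule is \emph{exact} if
$T(Z_{n+1})\sim\nu$ whenever $Z_1,\dots,Z_{n+1}$ are exchangeable.
\end{definition}

The seed is drawn once and shared by all candidates. Every realization of
$T$ is thus cyclically monotone. We recover a distribution from $T$ as on
the line, by inversion.

\begin{definition}[Predictive law]
Let $\Psi=\Phi^*$ be the convex conjugate, and let $D$ be the set of
interior points of $\dom\Psi$ where $\Psi$ is differentiable. The
\emph{quantile map} is $Q=\nabla\Psi$ on $D$ and $Q=\infty$ elsewhere. The
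\emph{predictive law} is $\Pi=Q_\sharp\nu$, a probability measure on
$\R^d\cup\{\infty\}$.
\end{definition}

Since $z\in\partial\Psi(T(z))$, we have
\begin{equation}\label{eq:inverse}
Q(T(z))=z\qquad\text{whenever }T(z)\in D.
\end{equation}
Suppose now that the scores are i.i.d.\ with law $\mu$. Given the
calibration data and the seed, the region $T^{-1}(B)$ has coverage
$T_\sharp\mu(B)$. We can measure either its distance from the nominal value
$\nu(B)$ or the distance from $\Pi$ to $\mu$. The worst case is the same.

\begin{proposition}[Conditional Calibration and Predictive Error]
\label{prop:equal}
If $\mu\ll\lambda$, then
\[
\Delta:=\|\Pi-\mu\|
=\sup_{B\ \mathrm{Borel}}\bigl|\mu\bigl(T^{-1}(B)\bigr)-\nu(B)\bigr|.
\]
\end{proposition}

\begin{remark}[Mass at infinity]
The point $\infty$ is needed for every exact rule. Fix $z_1,\dots,z_n$. A
random permutation of $(z_1,\dots,z_n,z)$ is exchangeable, so the law of
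$T(z)$ over the seed is at most $(n+1)!\,\nu$ for every $z$. If
$\Pi\{\infty\}=0$, then $D$ is dense in $\U$, and monotonicity gives
$\langle T(re_1),e_1\rangle\to1$ as $r\to\infty$. By Fatou's lemma this has
probability at most $(n+1)!\,\nu\{u_1>1-\delta\}$ for all $\delta>0$, hence
zero. The mass at infinity counts toward the error, since
$\Pi\{\infty\}\le\Delta$.
\end{remark}

\subsection{What Does Augmented Transport Leave Open?}

We will use the construction of \citet{ndiaye2025} with i.i.d.\ targets, as
in \citet{zhang2026}, and with added noise to break ties. Given
$z_1,\dots,z_l$, where $l\ge0$, and a law $\rho\ll\lambda$ on $\U$, draw
independent $U_1,\dots,U_{l+1}\sim\rho$ and
$\vartheta_1,\dots,\vartheta_{l+1}\sim N(0,(l+1)^{-2}I_d)$. Set
\begin{equation}\label{eq:augmented}
\Phi(z)=\max_{\sigma\in\mathfrak S_{l+1}}
\Bigl\{\sum_{i=1}^l\langle z_i+\vartheta_i,U_{\sigma(i)}\rangle
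+\langle z+\vartheta_{l+1},U_{\sigma(l+1)}\rangle\Bigr\},
\end{equation}
and let $T(z)=U_{\sigma(l+1)}$ for the lexicographically first maximizer. We
call this \emph{augmented transport to $\rho$}. The next lemma is a direct
variant of Ndiaye's theorem.

\begin{lemma}[Augmented transport]\label{lem:augmented}
The function \eqref{eq:augmented} is convex and $T(z)\in\partial\Phi(z)$. If
it is fitted on $Z_1,\dots,Z_l$ and $Z_1,\dots,Z_{l+1}$ are exchangeable,
then $T(Z_{l+1})\sim\rho$.
\end{lemma}

Exactness by itself is therefore easy to obtain. However, with fixed or
random targets the map takes finitely many values, so $\Delta=1$ for all $n$
and all densities. Drawing inside the reference cells does not make the
conditional error vanish either. For $d=1$, the source cells have the masses
$S_1,\dots,S_{n+1}$ of uniform spacings. The expected distance between $\nu$
and the law of the draw given the calibration data is then
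\[
\sum_{j=1}^{n+1}\E\Bigl(S_j-\frac1{n+1}\Bigr)_+
=(n+1)\int_{1/(n+1)}^1(1-x)^n\,dx
=\Bigl(1-\frac1{n+1}\Bigr)^{n+1}\longrightarrow e^{-1}.
\]

\section{Compensated Transport Construction}

\subsection{Smoothed Optimal Transport}

Fix integers $1\le k<m$, and put
\begin{equation}\label{eq:parameters}
t=m^{-1/(d+2)},\qquad q=k/m,\qquad s=q^{1/(d+1)},\qquad
\eps=q^{1/(2d+3)}.
\end{equation}
Here $t$ is a relative bandwidth and $q$ is the fraction of points treated
as outliers. A shell of width $s$ in the reference ball is reserved for
outliers. The probability $\eps$ will be used in the next subsection.

\begin{definition}[Smoothed transport]\label{def:smoothed}
Let $\mathbf z=(z_1,\dots,z_{3m})$, and let $\rho$ be a probability measure
on $\U$ with $\rho\ge\nu/2$.
\begin{enumerate}[label=(\roman*)]
\item Let $R$ be the $k$th largest of $|z_1|,\dots,|z_m|$, replaced by $1$
if it is zero. Put $h=tR$.
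\item With $N_2(y)=\#\{m<i\le2m:|z_i-y|\le h\}$, define the density
\[
\widehat f(y)=\frac{N_2(y)+1/t}{a\,m\lambda(\BB_h)}\,\one\{|y|\le4R\}.
\]
The normalizing constant satisfies $a\le1+4^d/(mt^{d+1})=1+4^dt$.
\item Let $\Phi_0$ be a convex, $(1-s)$-Lipschitz function on $\R^d$ whose
gradient sends $\widehat f$ to $\rho'=\rho(\,\cdot\mid\BB_{1-s})$. Let
$T_0(z)$ be its subgradient of least norm.
\item Draw independent $\xi,\zeta\sim\upsilon$, and return
\begin{align}
\Phi(z)&=\Phi_0(z+h\xi)
+\frac s3\bigl(2|z|+\langle\zeta,z\rangle-3R\bigr)_+,\notag\\
T(z)&=T_0(z+h\xi)+\frac s3\Bigl(\frac{2z}{|z|}+\zeta\Bigr)
\one\{2|z|+\langle\zeta,z\rangle>3R\}.\label{eq:smoothed}
\end{align}
\end{enumerate}
\end{definition}

The potential in (iii) exists by the theorem of \citet{brenier1991}. As
$\widehat f>0$ on $\BB_{4R}$, it is unique there once $\Phi_0(0)=0$. We
extend it by $\inf_{|y|\le4R}\{\Phi_0(y)+(1-s)|z-y|\}$. Uniqueness and the
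Arzel\`a--Ascoli theorem make this choice continuous in
$(R,\widehat f,\rho')$ for weak convergence, so the construction is
measurable. Clearly $\Phi$ is convex, $T(z)\in\partial\Phi(z)$, and
$|T(z)|\le1$.

The second term of \eqref{eq:smoothed} vanishes on $\BB_R$. Its purpose is
to randomize the image of a distant candidate, on which a small shift has
little effect.

The last $m$ points of the block have not been used in the fit. They serve
to estimate the law of the transform at a new point. Let $P^{\mathbf z}_z$
be the law of $T(z)$ over $(\xi,\zeta)$, write $\mathbf z^\pi$ for a
permuted block, and set
\begin{equation}\label{eq:K}
M(\mathbf z)=\frac1m\sum_{i=2m+1}^{3m}P^{\mathbf z}_{z_i},
\qquad
K(\mathbf z)=\frac1{(3m)!}\sum_{\pi\in\mathfrak S_{3m}}M(\mathbf z^\pi).
\end{equation}
We intend to subtract most of $K$ from $\rho$. This requires an inequality
between measures that holds for every block, however unfavorable.

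\begin{proposition}[Domination for Every Block]\label{prop:domination}
For all $\mathbf z\in(\R^d)^{3m}$,
\[
K(\mathbf z)\le
\frac{1+C_d\bigl(t\log(2m)+s\bigr)}{\rho(\BB_{1-s})}\,\rho .
\]
\end{proposition}

Accuracy is governed by the effect of a translation on $\mu$. For
$Z\sim\mu$, let
\[
\omega_\mu(h)=\sup_{|v|\le h}\|\operatorname{Law}(Z+v)-\mu\|.
\]
For every density, $\omega_\mu(h)\to0$ as $h\to0$. For a density of bounded
variation, $\omega_\mu(h)=O(h)$.

\begin{proposition}[Accuracy of Smoothed Transport]\label{prop:accuracy}
If the block is i.i.d.\ with law $\mu\ll\lambda$, then both
$\E\|T_\sharp\mu-\rho\|$ and $\E\|K-\rho\|$ are at most
\[
C_d\bigl(q+t+\E\,\omega_\mu(tR)\bigr)+\rho(\U\setminus\BB_{1-s}).
\]
\end{proposition}

\subsection{Compensating the Reference Law}

Take $m=\lfloor n/8\rfloor$. Split the calibration scores into consecutive
blocks $\mathbf Z^{(0)},\dots,\mathbf Z^{(3)}$ of sizes $m$, $3m$, $3m$ and
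$n-7m$. When $m\ge1$, the first block selects
\[
k=\lceil t^{-1/2}\rceil+2N_0,\qquad
N_0=\#\{i\le m:|Z_i|>t^{-1/2}\},
\]
and $t,q,s,\eps$ are given by \eqref{eq:parameters}. Since
$q\ge t^{(2d+3)/2}$, we have
\begin{equation}\label{eq:order}
t\le\eps^2,\qquad\text{and}\qquad q\le s\le\eps^2\quad\text{if }q\le1.
\end{equation}
As $q\to0$ we have $s/\eps^2\to0$. Also $t\to0$, and so
$t\log(2m)/\eps\le\sqrt t\log(2t^{-d-2})\to0$. We can therefore fix
$q_d\in(0,1)$, depending only on $d$, such that the constant of
Proposition~\ref{prop:domination} satisfies
\begin{equation}\label{eq:admissible}
q\le q_d\quad\Longrightarrow\quad
\frac{1+C_d(t\log(2m)+s)}{1-s/\eps}\le1+\frac\eps2 .
\end{equation}

\begin{definition}[Compensated transport]\label{def:compensated}
If $m=0$ or $q>q_d$, return augmented transport from $\mathbf Z^{(3)}$ to
$\nu$. Otherwise put $\rho_1=\nu$. For $j=1,2$, let $T_j$ and $K_j$ be given
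by \eqref{eq:smoothed} and \eqref{eq:K} for the block $\mathbf Z^{(j)}$ and
the reference $\rho_j$, and put
\begin{equation}\label{eq:residual}
\rho_{j+1}=\frac{\rho_j-(1-\eps)K_j}{\eps}.
\end{equation}
Let $T_3$ be augmented transport from $\mathbf Z^{(3)}$ to $\rho_3$. Using
fresh randomness, return $T_1$, $T_2$ or $T_3$, together with its potential,
with respective probabilities $1-\eps$, $\eps(1-\eps)$ and $\eps^2$.
\end{definition}

\begin{lemma}[Residual references]\label{lem:residual}
For $j=1,2$, $\rho_{j+1}$ is a probability measure with
$\rho_j/2\le\rho_{j+1}\le\rho_j/\eps$. Hence compensated transport is well
defined for every sample.
\end{lemma}

Why use two rounds? The factor in Proposition~\ref{prop:domination} contains
a logarithm, so $\eps$ cannot be taken of order $t$. Augmented transport has
error one, and using it with probability $\eps$ would lose the rate. After a
second round it is needed only with probability $\eps^2$.

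\subsection{Finite-Sample Calibration and Accuracy}

\begin{theorem}[Exact Calibration with Convergence in Total Variation]
\label{thm:main}
In every dimension $d\ge1$, compensated transport has the following
properties.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and all exchangeable $Z_1,\dots,Z_{n+1}\in\R^d$,
\[
T(Z_{n+1})\sim\nu .
\]
\item Let the scores be i.i.d.\ with law $\mu\ll\lambda$, let $n\ge8$, and
put $t=\lfloor n/8\rfloor^{-1/(d+2)}$. Then
\begin{equation}\label{eq:universal}
\E\Delta\le C_d\Bigl(\sqrt t+\omega_\mu(\sqrt t)
+\mu\{|z|>t^{-1/2}\}^{1/(d+2)}\Bigr),
\end{equation}
which tends to zero as $n\to\infty$.
\item If in addition $\mu(\BB_{R_0})=1$ and $R_0^2t\le1$, then
\[
\E\Delta\le C_d\bigl(t+\omega_\mu(R_0t)\bigr).
\]
In particular, $\E\Delta=O(n^{-1/(d+2)})$ for every compactly supported
density of bounded variation.
\end{enumerate}
\end{theorem}

By (i), the nested regions $\{z:|T(z)|\le r\}$ have marginal coverage
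exactly $r$ for all $r\in[0,1]$. For any fixed partition of $\U$ into cells
of equal mass, the cell containing $T(Z_{n+1})$ is uniform. The calibration
conclusions of \citet{ndiaye2025} thus hold for our map, with no condition
on ties or on uniqueness. By Proposition~\ref{prop:equal}, parts (ii) and
(iii) also control the conditional coverage of $T^{-1}(B)$ when $B$ is
chosen after seeing the fit. Part (iii) covers compactly supported Lipschitz
densities and uniform laws on convex bodies. The rule does not know $R_0$,
and the density need not be bounded below.

\section{The Price of Exact Calibration}

A rule designed for a particular $\mu$ could return the population transport
map and have no error at $\mu$. It would not be exact under other laws. Two
facts quantify this obstruction. The first says that an exact rule with
small error cannot reliably send a small set to a prescribed small set.

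\begin{proposition}[Exactness Forces Dispersion]\label{prop:dispersion}
Suppose that $T(Z_{n+1})\sim\nu$ for all i.i.d.\ samples with a density. Let
the scores be i.i.d.\ with law $\mu\ll\lambda$. For Borel sets $A,B$,
$p=\mu(A)$ and $L>0$,
\[
\PP\{Z_{n+1}\in A,\ T(Z_{n+1})\in B\}
\le(2L\sqrt{np}+1)\,\E\bigl(T_\sharp\mu(B)-\nu(B)\bigr)_+
+p\,\nu(B)+\frac p{L^2}.
\]
\end{proposition}

The second says that a cyclically monotone map with small error has little
room to move. Since $\nu\ll\lambda$, the theorem of \citet{mccann1995}
gives, for any law $\mu$, a convex function $\psi$ with
$(\nabla\psi)_\sharp\nu=\mu$. It is finite on the open unit ball. Write
$Q^\star=\nabla\psi$ where this gradient exists and $Q^\star=0$ elsewhere.

\begin{proposition}[Accuracy Forces Rigidity]\label{prop:rigidity}
For every law $\mu$ on $\R^d$ there is $C_\mu<\infty$ such that, for every
convex $\Phi:\R^d\to\R$ and every $\tau\in(0,1/4]$,
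\[
\lambda\bigl\{u\in\BB_{1/2}:|Q(u)-Q^\star(u)|>\tau\bigr\}
\le C_\mu\sqrt{\|\Pi-\mu\|/\tau}.
\]
Points with $Q(u)=\infty$ are included on the left.
\end{proposition}

An error $\eta$ therefore pins down a fixed fraction of the map at
resolution $O(\eta)$. Applying Proposition~\ref{prop:dispersion} to cubes of
that size gives $\eta\sqrt{n\eta^d}\gtrsim1$.

\begin{theorem}[Lower Bound at Every Density]\label{thm:lower}
For every $\mu\ll\lambda$ there is $c_\mu>0$ with the following property.
Let $n\ge1$, and consider any predictive rule with $T(Z_{n+1})\sim\nu$ for
all i.i.d.\ samples with a density. Then, under i.i.d.\ sampling from $\mu$,
\[
\E\Delta\ge c_\mu\,n^{-1/(d+2)}.
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the rate.

\begin{corollary}[Optimal Rate]
For every compactly supported $\mu$ with a density of bounded variation,
\[
\inf_{\text{exact rules}}\E\|\Pi-\mu\|\asymp n^{-1/(d+2)},
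\]
and compensated transport attains this order for all such $\mu$ at once.
\end{corollary}

For compactly supported $C^2$ densities, an ordinary kernel estimate has
error $O(n^{-2/(d+4)})$ \citep{holmstrom1992}. Exact calibration thus has a
polynomial cost at each of these densities. The lower bound uses the convex
potential. We make no claim for maps that are monotone without being
cyclically monotone.

\section{Multivariate Prediction with Covariates}

Let $(X_i,Y_i)\in\R^{d'}\times\R^d$, and let $\widehat y$ be a fixed
measurable predictor, for instance one trained on independent data. We use
the residuals $Z_i=Y_i-\widehat y(X_i)$. To let the predictive law vary with
the input, we localize on a partition, as in the Mondrian systems of
\citet{vovk2019}. Take nested dyadic partitions of $\R^{d'}$ into cubes of
side $b_n$, with $b_n\to0$ and $nb_n^{d'}\to\infty$. Let $A_n(x)$ be the
cube containing $x$. Fit compensated transport to the residuals with
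$X_i\in A_n(x)$, $i\le n$, and call the result $T_{A_n(x)}$. Define
\[
G_x(y)=T_{A_n(x)}\bigl(y-\widehat y(x)\bigr),
\]
and let $\Pi_x$ be the predictive law of $T_{A_n(x)}$ translated by
$\widehat y(x)$.

\begin{corollary}[Calibration and Consistency in Regression]
\label{cor:regression}
Each $G_x$ is cyclically monotone. If the pairs are exchangeable, then
$G_{X_{n+1}}(Y_{n+1})\sim\nu$, also conditionally on $A_n(X_{n+1})$. If they
are i.i.d.\ and the law $P_x$ of $Y$ given $X=x$ has a density for almost
every $x$, then
\[
\E\bigl\|\Pi_{X_{n+1}}-P_{X_{n+1}}\bigr\|\longrightarrow0 .
\]
\end{corollary}

No smoothness or moment condition is imposed on $P_x$, and $\widehat y$ need
not be accurate.

\appendix
\section{Proofs}

\subsection{Proofs for Predictive Rules}

\subsubsection{Proof of Proposition~\ref{prop:equal}}

\begin{proof}
The common part $P\wedge P'$ of two laws has mass $1-\|P-P'\|$. The map $T$
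takes values in the convex set $\dom\Psi$, and $\dom\Psi\setminus D$ is
$\lambda$-null. Hence $T_\sharp\mu\wedge\nu$ is carried by $D$, and
\eqref{eq:inverse} gives
\[
Q_\sharp(T_\sharp\mu\wedge\nu)\le\mu\wedge\Pi .
\]
Conversely, $\mu\wedge\Pi$ is carried by the set $D'\subseteq\R^d$ where
$\Phi$ is differentiable. If $Q(u)\in D'$, then $u\in\partial\Phi(Q(u))$
forces $T(Q(u))=u$. Thus
$T_\sharp(\mu\wedge\Pi)\le T_\sharp\mu\wedge\nu$. The two common parts have
the same mass.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:augmented}}

\begin{proof}
The function $\Phi$ is a maximum of affine functions, and $T(z)$ is the
slope of one that is active at $z$. Condition on the targets, which are
almost surely distinct. The points $Z_i+\vartheta_i$, $i\le l+1$, are
exchangeable and have a joint density. The values of two different
permutations differ by a nonzero linear function of these points, so the
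maximizer $\sigma$ is almost surely unique. As in \citet{ndiaye2025},
permuting the points then permutes their labels, and $\sigma(l+1)$ is
uniform. The conditional law of $T(Z_{l+1})$ is therefore
$(l+1)^{-1}\sum_j\delta_{U_j}$, whose expectation is $\rho$.
\end{proof}

\subsection{Proofs for the Compensated Transport Construction}

Among $m+1$ numbers, at most $k$ can strictly exceed the $k$th largest of
the other $m$. Consequently, if $Z$ and the first $m$ points of a block are
exchangeable,
\begin{equation}\label{eq:outlier}
\PP\{|Z|>R\}\le\frac k{m+1}\le q .
\end{equation}
Put $N_3(y)=\#\{2m<i\le3m:|z_i-y|\le h\}$. For $j=2,3$, the function
$g_j=N_j/(m\lambda(\BB_h))$ is a probability density, the kernel estimate
from the $j$th third of the block.

\subsubsection{Proof of Proposition~\ref{prop:domination}}

\begin{proof}
\emph{One candidate.}
Since $|z|\le2|z|+\langle\zeta,z\rangle\le3|z|$, the indicator in
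\eqref{eq:smoothed} can be zero only if $|z|\le3R$, and can be one only if
$|z|>R$. Given $\xi$, the point
$T_0(z+h\xi)+\frac s3(2z/|z|+\zeta)$ is uniform on a ball of radius $s/3$
contained in $\U$. Its law is at most $(3/s)^d\upsilon$, and
$\upsilon\le2d\cdot\rho$ by \eqref{eq:nu}. Splitting according to the
indicator gives
\[
P^{\mathbf z}_z\le
\one\{|z|\le3R\}\,(T_0)_\sharp\operatorname{Unif}\BB(z,h)
+\one\{|z|>R\}\,2d\,(3/s)^d\rho .
\]

\emph{One ordering of the block.}
Let $\Gamma=\sup_yN_3(y)/(N_2(y)+1/t)$. Since $h\le R$, the measure
$m^{-1}\sum_{i>2m}\one\{|z_i|\le3R\}\operatorname{Unif}\BB(z_i,h)$ has
density at most $g_3\one_{\BB_{4R}}\le a\Gamma\widehat f$. As
$(T_0)_\sharp\widehat f=\rho'$,
\begin{equation}\label{eq:Mbound}
M(\mathbf z)\le(1+4^dt)\,\Gamma\rho'
+2d\,(3/s)^d\,\frac{\#\{i>2m:|z_i|>R\}}m\,\rho .
\end{equation}

\emph{Averaging over orderings.}
Permute the block uniformly and condition on the indices placed in its first
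third. The other $2m$ indices are split uniformly into two halves. Balls in
$\R^d$ have VC dimension $d+1$, so by Sauer's lemma they cut out at most
$(2m+1)^{d+1}$ subsets of these indices. Fix one subset, and let $n_2,n_3$
be its counts in the two halves. Their sum is fixed, and the inequality of
\citet{hoeffding1963} for sampling without replacement gives
\[
\PP\bigl\{n_3-n_2>\sqrt{2\Lambda(n_2+n_3)}\bigr\}\le e^{-\Lambda}.
\]
Take $\Lambda=(d+2)\log(2m+1)$. Outside an event of probability at most
$1/(2m+1)$, every subset satisfies
$n_3-n_2\le\sqrt{2\Lambda(n_2+n_3)}$. Solving this inequality for
$n_3-n_2$, and using $2\sqrt{\Lambda n_2}\le\Lambda tn_2+1/t$, we get
\[
n_3\le n_2+2\sqrt{\Lambda n_2}+2\Lambda
\le(1+2\Lambda t)(n_2+1/t).
\]
Thus $\Gamma\le1+2\Lambda t$ outside that event, while always
$\Gamma\le mt$. It follows that $\E\Gamma\le1+2\Lambda t+t$. Average
\eqref{eq:Mbound}, using \eqref{eq:outlier} and $qs^{-d}=s$:
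\[
K(\mathbf z)\le(1+4^dt)(1+2\Lambda t+t)\,\rho'+2d\,3^ds\,\rho .
\]
The claim follows from $t\le1$ and $\rho'\le\rho/\rho(\BB_{1-s})$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:accuracy}}

\begin{proof}
Condition on the first third of the block, and put $p=\mu\{|z|>R\}$. The
estimates $g_2,g_3$ have a common mean $f_h$, the density of $Z+h\xi$ for
$Z\sim\mu$. We have $\|f_h-\mu\|\le\omega_\mu(h)$,
$\int_{|y|>2R}f_h\le p$, and
$\operatorname{Var}g_j(y)\le f_h(y)/(m\lambda(\BB_h))$. By the
Cauchy--Schwarz inequality and $mt^d=t^{-2}$,
\[
\E\|g_j-f_h\|=\E\int(f_h-g_j)_+
\le p+\Bigl(\frac{\lambda(\BB_{2R})}{m\lambda(\BB_h)}\Bigr)^{1/2}
=p+2^{d/2}t .
\]
Also $\widehat f\ge g_2\one_{\BB_{4R}}/(1+4^dt)$, so
$\E\|g_2-\widehat f\|\le4^dt+p$. Therefore
\[
\E\|\widehat f-\mu\|+\E\|\widehat f-g_3\|
\le C_d\bigl(p+t+\omega_\mu(h)\bigr).
\]
On $\BB_R$ we have $T=T_0(\cdot+h\xi)$. A pushforward does not increase
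total variation, and $\rho'=(T_0)_\sharp\widehat f$. Hence
\begin{align*}
\|T_\sharp\mu-\rho'\|&\le p+\omega_\mu(h)+\|\mu-\widehat f\|,\\
\|M-\rho'\|&\le m^{-1}\#\{i>2m:|Z_i|>R\}+\|g_3-\widehat f\|.
\end{align*}
Now take full expectations, with $\E p\le q$ by \eqref{eq:outlier}. Every
permutation of the block has the same law, so convexity gives
$\E\|K-\rho'\|\le\E\|M-\rho'\|$. Finally,
$\|\rho'-\rho\|=\rho(\U\setminus\BB_{1-s})$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:residual}}

\begin{proof}
Suppose that $\rho_j$ is a probability measure with
$\nu/2\le\rho_j\le\nu/\eps$. Then
$\rho_j(\U\setminus\BB_{1-s})\le s/\eps$.
Proposition~\ref{prop:domination} and \eqref{eq:admissible} give
$0\le K_j\le(1+\eps/2)\rho_j$, and so
\[
\frac{\rho_j}\eps\ge\rho_{j+1}
\ge\frac{1-(1-\eps)(1+\eps/2)}\eps\,\rho_j\ge\frac{\rho_j}2 .
\]
The mass of $\rho_{j+1}$ is one by \eqref{eq:residual}. The hypothesis holds
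for $j=1$, and the conclusion for $j=1$ is the hypothesis for $j=2$. In
particular $\rho_3\le\nu/\eps^2$ is absolutely continuous.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\mathcal F_j$ be generated by $\mathbf Z^{(0)},\dots,\mathbf Z^{(j)}$.
The parameters are $\mathcal F_0$-measurable, and $\rho_j$ is
$\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the remaining
observations, including $Z_{n+1}$, are exchangeable.

\emph{Exactness.}
If $m=0$, or on the event $\{q>q_d\}$, apply Lemma~\ref{lem:augmented}
conditionally on $\mathcal F_2$. Now work on $\{q\le q_d\}$ and fix a Borel
set $B$. For $j=1,2$, the map $T_j$ does not use the last third of its
block. Exchanging $Z_{n+1}$ with each point of that third, and then
permuting the block, gives
\[
\PP\{T_j(Z_{n+1})\in B\mid\mathcal F_{j-1}\}
=\E\bigl[M(\mathbf Z^{(j)})(B)\mid\mathcal F_{j-1}\bigr]
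=\E\bigl[K_j(B)\mid\mathcal F_{j-1}\bigr].
\]
By Lemma~\ref{lem:augmented},
$\PP\{T_3(Z_{n+1})\in B\mid\mathcal F_2\}=\rho_3(B)$. Consequently,
\[
\PP\{T(Z_{n+1})\in B\mid\mathcal F_0\}
=\E\bigl[(1-\eps)K_1(B)+\eps(1-\eps)K_2(B)+\eps^2\rho_3(B)
\mid\mathcal F_0\bigr].
\]
By \eqref{eq:residual}, the expression in brackets equals
$(1-\eps)K_1(B)+\eps\rho_2(B)=\nu(B)$ for every sample. This proves (i).

\emph{Error given the first block.}
Let the scores be i.i.d., condition on $\mathcal F_0$, and suppose that
$q\le q_d$. The radii computed from $\mathbf Z^{(1)}$ and $\mathbf Z^{(2)}$
have the same conditional law. Write $R$ for the first and put
$\mathcal E=C_d(q+t+\E[\omega_\mu(tR)\mid\mathcal F_0])$, with the constant
of Proposition~\ref{prop:accuracy}. Apply that proposition to
$\mathbf Z^{(1)}$, and to $\mathbf Z^{(2)}$ given $\mathcal F_1$. The
conditional expectations of
\[
\|(T_1)_\sharp\mu-\nu\|,\qquad\|K_1-\nu\|,\qquad
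\|(T_2)_\sharp\mu-\rho_2\|
\]
are at most $\mathcal E+s$, $\mathcal E+s$ and $\mathcal E+s/\eps$,
respectively. Moreover $\rho_2-\nu=\frac{1-\eps}\eps(\nu-K_1)$. Bounding the
error of $T_3$ by one, Proposition~\ref{prop:equal} and \eqref{eq:order}
yield
\begin{align*}
\E[\Delta\mid\mathcal F_0]
&\le(\mathcal E+s)
+\eps\Bigl(\mathcal E+\frac s\eps+\frac{\mathcal E+s}\eps\Bigr)+\eps^2\\
&\le C_d\bigl(\eps^2+\E[\omega_\mu(tR)\mid\mathcal F_0]\bigr).
\end{align*}
On $\{q>q_d\}$ we simply have $\Delta\le1\le C_d\eps^2$. Thus
\begin{equation}\label{eq:risk}
\E\Delta\le C_d\Bigl(\E\eps^2
+\E\bigl[\omega_\mu(tR)\one\{q\le q_d\}\bigr]\Bigr).
\end{equation}

\emph{Compact support.}
Under the assumptions of (iii), almost surely $N_0=0$ and $R\le R_0$. Then
$q\le2t^{(2d+3)/2}$, so $\eps^2\le2t$, and \eqref{eq:risk} proves (iii).

\emph{Arbitrary densities.}
Let $p=\mu\{|z|>t^{-1/2}\}$. Since $\E q\le2t^{(2d+3)/2}+2p$, Jensen's
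inequality gives
\[
\E\eps^2\le(\E q)^{2/(2d+3)}\le2t+2p^{1/(d+2)}.
\]
Let $N_1$ count the points of norm greater than $t^{-1/2}$ in the first
third of $\mathbf Z^{(1)}$. If $R>t^{-1/2}$, then $N_1\ge k$, and so
$N_1-2N_0\ge t^{-1/2}$. The variable $N_1-2N_0$ has mean $-mp$ and variance
at most $5mp$. By Chebyshev's inequality,
\[
\PP\{N_1-2N_0\ge t^{-1/2}\}
\le\frac{5mp}{(mp+t^{-1/2})^2}\le\frac54\sqrt t .
\]
Since $\omega_\mu\le1$, the last expectation in \eqref{eq:risk} is at most
$\omega_\mu(\sqrt t)+\frac54\sqrt t$. This proves (ii).
\end{proof}

\subsection{Proofs for the Lower Bound}

Throughout this subsection, $Z=Z_{n+1}$.

\subsubsection{Proof of Proposition~\ref{prop:dispersion}}

\begin{proof}
The cases $p=0$ and $p=1$ are immediate, so assume $0<p<1$. Put
$S=\#\{i\le n:Z_i\in A\}$ and $S'=S+\one_A(Z)$. For $\theta\in(0,1)$,
consider sampling from
$\theta\mu(\cdot\mid A)+(1-\theta)\mu(\cdot\mid A^c)$, which has a density.
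The law of the sample given $S'$ does not depend on $\theta$. Hence
\[
\nu(B)=\sum_{j=0}^{n+1}\binom{n+1}j\theta^j(1-\theta)^{n+1-j}\,
\PP\{T(Z)\in B\mid S'=j\}
\]
for all $\theta$. These polynomials in $\theta$ are linearly independent and
sum to one, so $\PP\{T(Z)\in B\mid S'=j\}=\nu(B)$ for every $j$.

For an integer $x$, the event $\{S\le x\}$ is the disjoint union of
$\{S'\le x\}$ and $\{S=x,Z\in A\}$. The variable $\one_B(T(Z))-\nu(B)$
integrates to zero over the first of these. As $Z$ is independent of
$(S,T)$,
\begin{align*}
\PP\{S=x,Z\in A,T(Z)\in B\}-p\,\nu(B)\PP\{S=x\}
&=\E\bigl[(T_\sharp\mu(B)-\nu(B))\one\{S\le x\}\bigr]\\
&\le\E\bigl(T_\sharp\mu(B)-\nu(B)\bigr)_+ .
\end{align*}
Sum over the at most $2L\sqrt{np}+1$ integers with $|x-np|\le L\sqrt{np}$.
By Chebyshev's inequality, the remaining values of $S$ contribute at most
$p/L^2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:rigidity}}

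\begin{proof}
Let $\Omega$ be the interior of $\BB_{1/2}$, and put $v_d=8^{-d}/d$. It is
enough to prove the bound with any $\eta>\|\Pi-\mu\|$ in place of
$\|\Pi-\mu\|$. We may assume $\eta\le\min(\tau,v_d/2)$, since otherwise the
bound holds by enlarging $C_\mu$. Constants $C$ below depend only on $\mu$.

\emph{Step 1: $\Psi$ is Lipschitz on $\Omega$.}
Choose $r_0$ with $\mu\{|z|\ge r_0\}<v_d/2$. Then
$\Pi(\{|z|\ge r_0\}\cup\{\infty\})<v_d$. By \eqref{eq:nu}, each ball of
radius $1/8$ in $\U$ has $\nu$-mass at least $v_d$, so it contains some
$u\in D$ with $|Q(u)|<r_0$. For $u_0\in\Omega$ and a unit vector $\theta$,
choose such a $u$ in $\BB(u_0+\theta/4,1/8)$. It satisfies
\[
\langle\theta,u-u_0\rangle\ge1/8,\qquad|u-u_0|\le3/8 .
\]
No half-space with $u_0$ on its boundary can therefore contain the convex
set $\dom\Psi$, so $u_0$ is interior to it. If
$0\ne y\in\partial\Psi(u_0)$, take $\theta=y/|y|$. Monotonicity gives
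\[
|y|/8\le\langle y,u-u_0\rangle\le\langle Q(u),u-u_0\rangle\le3r_0/8 .
\]
Thus $\Psi$ is $3r_0$-Lipschitz on $\Omega$. The fixed convex function
$\psi$ is Lipschitz on $\BB_{3/4}$. Hence $w=\Psi-\psi$ is $C$-Lipschitz on
$\Omega$, with $\nabla w=Q-Q^\star$ almost everywhere there. Adding a
constant to $\Phi$, we arrange that $0$ is a median of $w$ for Lebesgue
measure on $\Omega$.

\emph{Step 2: a truncated duality gap.}
Let $\varphi(z)=\sup_{|u|<1}\{\langle z,u\rangle-\psi(u)\}$. It is finite
because $\psi$ has an affine minorant. Put $\chi=\varphi-\Phi$. For almost
every $u\in D$ with $|u|<1$, Fenchel's equality gives
\begin{align*}
\chi(Q^\star(u))
&=\langle Q^\star(u),u\rangle-\psi(u)-\Phi(Q^\star(u))\le w(u),\\
\chi(Q(u))&=w(u)+\beta(u),
\qquad\beta(u):=\varphi(Q(u))+\psi(u)-\langle Q(u),u\rangle\ge0 .
\end{align*}
Define $g=\max(-\tau,\min(\chi,2\tau))$ on $\R^d$, and $g(\infty)=2\tau$.
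Then $g\circ Q-g\circ Q^\star\ge0$ holds $\nu$-almost everywhere, including
outside $D$. On $E=\{u\in\Omega:|w(u)|\le\tau\}$, this difference is almost
everywhere at least $\min(\beta,\tau)$. Its integral against $\nu$ is
$\int g\,d(\Pi-\mu)\le3\tau\eta$. By \eqref{eq:nu},
\begin{equation}\label{eq:gap}
\int_E\min(\beta,\tau)\,d\lambda\le C\tau\eta,
\qquad\text{and so}\qquad
\lambda(E\cap\{\beta>\tau\})\le C\eta .
\end{equation}

\emph{Step 3: from the gap to the gradient.}
Let $r=\sqrt{\tau\eta}\le1/4$, and let $v=\pm re_i$ for a coordinate vector
$e_i$. The inequality
$\varphi(Q(u))\ge\langle Q(u),u+v\rangle-\psi(u+v)$ gives, for almost every
$u\in\Omega$,
\[
\beta(u)\ge\langle\nabla w(u),v\rangle
-\bigl[\psi(u+v)-\psi(u)-\langle\nabla\psi(u),v\rangle\bigr].
\]
The brackets for the two signs are nonnegative, and their sum is
$\delta_i(u)=\psi(u+re_i)+\psi(u-re_i)-2\psi(u)$. Therefore
\begin{equation}\label{eq:partial}
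|\partial_iw|\le(\beta+\delta_i)/r .
\end{equation}
Restrict $\psi$ to a line parallel to $e_i$ that meets $\Omega$ in the
interval $(x_0,x_1)$. The integral of $\delta_i$ over this interval is
\[
\int_{x_1-r}^{x_1}\bigl[\psi(x+r)-\psi(x)\bigr]dx
-\int_{x_0-r}^{x_0}\bigl[\psi(x+r)-\psi(x)\bigr]dx\le Cr^2,
\]
since all points involved lie in $\BB_{3/4}$. By Fubini's theorem,
$\int_\Omega\delta_i\,d\lambda\le Cr^2$. Use \eqref{eq:partial} where
$\beta\le\tau$, and $|\nabla w|\le C$ where $\beta>\tau$. With
\eqref{eq:gap} and $\eta\le\tau$, we obtain
\begin{equation}\label{eq:gradient}
\int_E|\nabla w|\,d\lambda
\le C\Bigl(\frac{\tau\eta}r+r+\eta\Bigr)\le C\sqrt{\tau\eta}.
\end{equation}

\emph{Step 4: the set $E$ is large.}
The Lipschitz function $w_\tau=\max(-\tau,\min(w,\tau))$ has median zero on
$\Omega$, and $|\nabla w_\tau|\le|\nabla w|\one_E$ almost everywhere. The
$L^1$ Poincar\'e inequality on a ball and \eqref{eq:gradient} give
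\[
\tau\lambda(\Omega\setminus E)\le\int_\Omega|w_\tau|\,d\lambda
\le C\int_\Omega|\nabla w_\tau|\,d\lambda\le C\sqrt{\tau\eta}.
\]
Markov's inequality and \eqref{eq:gradient} also give
$\tau\lambda(E\cap\{|\nabla w|>\tau\})\le C\sqrt{\tau\eta}$. Adding the two
bounds proves the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first fix constants that depend only on $\mu$. Let $\gamma=2^{-d-1}/d$
and $L=(32/\gamma)^{1/2}$. Choose $\kappa$ with
$C_\mu/\sqrt\kappa\le\lambda(\BB_{1/2})/2$. By absolute continuity, choose
$H$ so that $\lambda(A)\le1/H$ implies $\mu(A)\le\gamma/32$.

Let $0<c\le\min(\gamma/2,1/(4\kappa))$, put $\eta=cn^{-1/(d+2)}$, and
suppose that $\E\Delta\le\eta/2$. Then $\Delta\le\eta$ with probability at
least $1/2$. On this event, Proposition~\ref{prop:rigidity} with
$\tau=\kappa\eta$ and \eqref{eq:nu} show that
\[
G=\{u\in D:|Q(u)-Q^\star(u)|\le\kappa\eta\}
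\]
has $\nu(G)\ge\gamma$. By Proposition~\ref{prop:equal},
$T_\sharp\mu(G)\ge\gamma-\eta\ge\gamma/2$. Using \eqref{eq:inverse}, we
conclude that
\[
\PP\bigl\{|Z-Q^\star(T(Z))|\le\kappa\eta\bigr\}\ge\gamma/4 .
\]

A uniformly translated grid of side $\ell=2d\kappa\eta$ separates two points
at distance at most $\kappa\eta$ with probability at most $1/2$. Hence there
is a deterministic partition $(A_j)$ of $\R^d$ into cubes of side $\ell$
such that, with $B_j=\{u\in\U:Q^\star(u)\in A_j\}$,
\[
\sum_j\PP\{Z\in A_j,\ T(Z)\in B_j\}\ge\gamma/8 .
\]
The cubes with $\mu(A_j)>H\ell^d$ have total volume at most $1/H$, so they
contribute at most $\gamma/32$. Apply Proposition~\ref{prop:dispersion} to
each of the other cubes. The sets $B_j$ are disjoint, so
$\sum_j(T_\sharp\mu(B_j)-\nu(B_j))_+\le\Delta$ and $\sum_j\nu(B_j)\le1$.
Thus
\[
\frac\gamma8\le\frac\gamma{32}
+\bigl(2L\sqrt{nH\ell^d}+1\bigr)\frac\eta2+H\ell^d+\frac1{L^2}.
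\]
Since $\eta\sqrt{n\eta^d}=c^{(d+2)/2}$ and $\eta\le c$, this implies
\[
\frac\gamma{16}\le L\sqrt H\,(2d\kappa)^{d/2}c^{(d+2)/2}
+\frac c2+H(2d\kappa c)^d .
\]
The last inequality fails for a sufficiently small $c$ depending only on
$\mu$. The theorem follows with $c_\mu=c/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regression}}

\begin{proof}
Translating the argument preserves cyclic monotonicity. Condition on the
cubes containing $X_1,\dots,X_{n+1}$. The residuals whose inputs lie in
$A_n(X_{n+1})$ remain exchangeable, so Theorem~\ref{thm:main}(i) gives the
calibration statement.

For consistency, write $X=X_{n+1}$. Let $\mu_x$ be the law of the residual
given the input $x$, and $\mu_{n,x}$ its law given that the input lies in
$A_n(x)$. Choose jointly measurable densities $f(x,z)$ for the $\mu_x$. For
almost every $z$, the density of $\mu_{n,X}$ at $z$ is the martingale
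$\E[f(X,z)\mid A_n(X)]$, which converges in $L^1$ to $f(X,z)$. The $L^1$
distance is at most $2\E f(X,z)$, which is integrable in $z$. By dominated
convergence,
\begin{equation}\label{eq:martingale}
\E\|\mu_{n,X}-\mu_X\|\to0 .
\end{equation}

Since $nb_n^{d'}\to\infty$, the number of calibration inputs in $A_n(X)$
tends to infinity in probability \citep[proof of Theorem~6.2]{devroye1996}.
Given $X$ and this number, the corresponding residuals are i.i.d.\ with the
absolutely continuous law $\mu_{n,X}$, so \eqref{eq:universal} applies to
them. Replacing $\mu_{n,X}$ by $\mu_X$ changes the tail probability in that
bound by at most $\|\mu_{n,X}-\mu_X\|$, and the modulus $\omega$ by at most
twice this amount. The bound therefore tends to zero in probability. Total
variation is at most one, so the expected distance from the fitted residual
law to $\mu_{n,X}$ tends to zero. Combine this with \eqref{eq:martingale}
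and translate by $\widehat y(X)$.
\end{proof}

\end{document}
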